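# The Two-Armed-Bandit Problem With Time-Invariant Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two ordinary coins have unknown biases, and one of them must be tossed at each trial. The experimenter has no clock. Its only memory is a noiseless quantum system of dimension $m$, updated by the same rule at every trial. Let $R^*(m)$ be the minimax long-run loss per trial, relative to always tossing the better coin. It is shown that

$$\ln R^*(m)=-\pi m+O(\sqrt m\,\ln m).$$

With $m$ classical states, the bound of Cover and Hellman forces a loss of at least $1/(8m)$.

For a known number $N$ of trials, the minimax total loss is shown to lie between constant multiples of $\sqrt N+Ne^{-\pi m}/m$ and $\sqrt N+Ne^{-cm}$, where $c>0$ is an absolute constant. Thus a dimension of order $\ln N$ is necessary and sufficient for the loss $O(\sqrt N)$ available with unlimited memory. A classical time-invariant memory needs at least of order $\sqrt N$ states.

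## I. Introduction

Consider two coins, $A$ and $B$, whose probabilities of heads $p_A,p_B\in[0,1]$ are completely unknown. An experimenter tosses one coin per trial and wants as many heads as possible. How much must be lost if the experimenter's memory has only $m$ distinguishable states?

Cover and Hellman [1] solved this problem for a classical memory and a known pair of biases. Their solution implies that, with unknown biases, the worst-case loss per trial cannot decrease faster than $1/m$. The most general physical memory with $m$ perfectly distinguishable states, however, is a quantum system of dimension $m$. This paper determines the law that replaces $1/m$ for such a memory. The coins, the choices, and the outcomes all remain classical.

The model is as follows. The state of memory is an $m\times m$ positive semidefinite matrix $\rho$ of trace one. An *operation* is a map $\rho\mapsto\sum_l K_l\rho K_l^*$, and a *channel* is an operation that preserves trace. An automaton consists of an initial state $\rho_0$, two operations $\mathcal I_A,\mathcal I_B$ whose sum is a channel, and four channels $\mathcal F_{e,y}$. At trial $n$ the coin $e_n$ is selected, the outcome $Y_n\in\{0,1\}$ is observed, and the memory is updated according to

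$$\Pr\{e_n=e\mid\text{past}\}=\operatorname{tr}\mathcal I_e(\rho_{n-1}),\qquad 
\rho_n=\frac{\mathcal F_{e_n,Y_n}(\mathcal I_{e_n}(\rho_{n-1}))}{\operatorname{tr}\mathcal I_{e_n}(\rho_{n-1})}.\tag{1}$$

Nothing else is carried between trials, so classical registers count toward $m$. The automata of [1] are those that use only diagonal matrices. As in [1], randomization is free and all parameters are implemented exactly.

Put $x=p_A-p_B$. The total loss and the long-run loss per trial are

$$L_N=N\max\{p_A,p_B\}-E\sum_{n=1}^N Y_n,\qquad R=\lim_{N\to\infty}L_N/N.\tag{2}$$

Thus $L_N$ is $|x|$ times the expected number of tosses of the worse coin. Define

$$R^*(m)=\inf\sup_{p_A,p_B}R,\qquad L^*(m,N)=\inf\sup_{p_A,p_B}L_N,$$

where the infima are over automata of dimension at most $m$. In the second problem the design may depend on $N$, but the automaton still has no clock. It will be proved that

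$$R^*(m)=\exp\{-\pi m+O(\sqrt m\,\ln m)\}\tag{3}$$

and that, for absolute constants $c,C>0$ and all $m,N\ge1$,

$$c\left(\sqrt N+\frac{Ne^{-\pi m}}{m}\right)\le L^*(m,N)\le C\left(\sqrt N+Ne^{-cm}\right).\tag{4}$$

The difficulty is that two tasks compete for memory. To keep the loss below $\epsilon$, the automaton must respond to about $\ln(1/\epsilon)$ different magnitudes of $x$. At a typical magnitude it must also count to about $\ln(1/\epsilon)$ in order to become confident. A separate counter for each magnitude would cost the product of these numbers. In the automata given here, the position of the counter is stored as an energy. All positions can then use the same sensing levels without being confused with one another, and the costs add. The constant $\pi$ is reached by making the same levels serve for both counting and sensing.

## II. History of the Problem

Robbins posed the two-armed-bandit problem [2] and later restricted the memory to the last few tosses [3]. Tsetlin [4] studied particular finite automata for the same task. Hellman and Cover found the optimal $m$-state performance for two simple hypotheses, both in testing [5] and in the bandit problem [1]. The latter paper treats composite hypotheses about the biases and leaves the case of finitely many trials open. The subsequent classical theory is surveyed in [6].

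The closest earlier work is that of Aaronson and Drucker [7], who showed that the bound of [5] fails for quantum memory. A qubit that is rotated slightly after each toss distinguishes, with constant advantage, between two specified biases however close they are. They also showed that the limiting acceptance probability of an $m$-dimensional automaton is, off a finite set, a rational function of the bias of degree at most $m^2$. Both ideas are used here. Kindler and O'Donnell [8] proved that no single quantum automaton separates the fair coin from all biased coins. These papers do not determine how performance over a continuum of biases improves with $m$. Work on quantum access to the arms [9], and on discriminating quantum channels with a small memory and time-varying controls [10], concerns different models.

Newman [11] discovered that rational functions of degree $n$ approximate $|x|$ with error exponentially small in $\sqrt n$, and Stahl [12] found the exact asymptotics. The lower bound in (3) is a short consequence of [7] and [12]. The main contribution of this paper is attainability. For (3), it is not enough to realize rational functions with degree of order $m^2$. All but a vanishing fraction of the degree $m^2$ must be put to use. For (4), the automaton must also learn at the statistically optimal rate.

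Several other ideas are borrowed. The rarely abandoned terminal states come from [1]. The product in Section V is of Newman's type, with zeros distributed essentially as by Ganelius [13]. One limit in Section IV is an elementary case of the weak-coupling limit [14]. Section VI uses second-order elimination of high-energy levels, as in [15], and a coarse-to-fine search with gap-dependent confidence, as in [16]. The forms needed are proved below.

## III. Finite-Dimensional Machines

Averaged over one trial, (1) becomes the channel

$$\Phi=\sum_{e\in\{A,B\}}\big(p_e\mathcal F_{e,1}+(1-p_e)\mathcal F_{e,0}\big)\mathcal I_e .$$

Its powers are bounded, so the long-run proportion of tosses of $A$,

$$\alpha=\lim_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\operatorname{tr}\mathcal I_A\Phi^n\rho_0,$$

exists. In terms of it,

$$2R=|x|-x(2\alpha-1).\tag{5}$$

**Definition.** Let $\epsilon_n$ be the least uniform error on $[-1,1]$ in approximating $|x|$ by a ratio of real polynomials of degree at most $n$.

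Stahl's theorem [12] states that $e^{\pi\sqrt n}\epsilon_n\to8$.

**Theorem 1.** For every $m$,

$$R^*(m)\ge\epsilon_{m^2+1}=(8+o(1))e^{-\pi m}.$$

*Proof:* Fix an automaton and let $p_A=(1+x)/2$, $p_B=(1-x)/2$. Then $\Phi$ is affine in $x$ and acts on the real space of Hermitian matrices, which has dimension $m^2$. For $0<\lambda<1$, Cramer's rule expresses

$$\alpha_\lambda(x)=\lambda\operatorname{tr}\mathcal I_A\big(\mathrm{id}-(1-\lambda)\Phi\big)^{-1}\rho_0$$

as a ratio $F_\lambda/G_\lambda$ of real polynomials of degree at most $m^2$. Normalize their joint coefficient vector to length one, and let $\lambda\to0$ along a sequence on which it converges, say to $(F,G)$.

The Abel means $\alpha_\lambda$ tend to $\alpha$, so $F=\alpha G$ on $[-1,1]$. Hence $G\not\equiv0$, and $\alpha=F/G$ off a finite set. Let $\bar R$ be the worst-case loss. By (5), the rational function $x(2F/G-1)+\bar R$ is within $\bar R$ of $|x|$ off this set. After cancellation of common factors, the same holds on all of $[-1,1]$. Its degree is at most $m^2+1$. ∎

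**Theorem 2.** The lower bound in (4) holds.

*Proof:* An automaton induces an ordinary randomized rule based on the history of coins and outcomes. Every such rule has $\sup L_N\ge c\sqrt N$, even with unlimited memory [17].

For the other term, modify the automaton by resetting it to $\rho_0$ with probability $\lambda$ after each trial. This does not change its dimension. The long-run loss of the modified automaton is

$$\sum_{n\ge1}\lambda(1-\lambda)^{n-1}(L_n-L_{n-1})\le\lambda L_N+|x|(1-\lambda)^N.\tag{6}$$

By Theorem 1, the supremum of the left side is at least $\epsilon=c_0e^{-\pi m}$, for an absolute $c_0\in(0,1]$. Taking $\lambda=\min\{1,N^{-1}\ln(2/\epsilon)\}$ gives

$$\sup L_N\ge \frac{N\epsilon}{2\ln(2/\epsilon)}.$$

Averaging the two lower bounds completes the proof. ∎

**Remark.** For a classical automaton, take the biases $(1\pm\Delta)/2$ in random order, with $\Delta=1/(2m)$. By [1, Theorem 3], the worse coin is tossed a proportion at least $1/(1+l^{m-1})$ of the time, where $l=(1+\Delta)/(1-\Delta)$. Since $l^{m-1}\le e$, this gives $\sup R\ge1/(8m)$. Applying (6) with $\lambda=\min\{1,2/N\}$ gives $\sup L_N\ge N/(32m)$.

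## IV. An Asymptotically Optimal Class of Automata

Every automaton below has two terminal levels $|A\rangle,|B\rangle$ and an orthogonal work space. Each trial begins by measuring which of these three subspaces is occupied. In a terminal level the corresponding coin is tossed. In the work space a coin is chosen by fair randomization, which leaves the state undisturbed. In that case put

$$Z=\begin{cases}+1,&\text{for heads on }A\text{ or tails on }B,\\-1,&\text{otherwise.}\end{cases}$$

The successive $Z$'s are independent, with $EZ=x$.

Let $H(z)$ be a Hermitian matrix that is affine in the real variable $z$, and write $\mathrm i=\sqrt{-1}$. Since $EH(Z)=H(x)$, Taylor's formula gives, in trace norm,

$$\Big\|E\big[e^{-\mathrm i\tau H(Z)}\rho\, e^{\mathrm i\tau H(Z)}\big]-\rho+\mathrm i\tau[H(x),\rho]\Big\|_1\le2\tau^2\max_{\pm}\|H(\pm1)\|^2\,\|\rho\|_1.\tag{7}$$

The same bound holds with $Z$ replaced by the constant $x$. Thus the automaton can imitate evolution under $H(x)$ without knowing $x$.

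**Definition.** An *arrangement* is a list $E_1,\dots,E_d$, $d\ge2$, of real affine functions of $x$ with distinct slopes, such that the $\binom d2$ points $x_{ij}$ defined by $E_i(x_{ij})=E_j(x_{ij})$, $i<j$, are distinct. Put

$$D_j=\prod_{i<j}(E_j-E_i),\qquad D=\prod_{j=2}^dD_j .$$

**Theorem 3.** Given an arrangement, let $P$ be a complex polynomial of degree at most $\binom d2$ having no zero in common with $D$. For every $\epsilon>0$ there is an automaton of dimension $d+2$ such that, for all $p_A,p_B$,

$$\left|\alpha-\frac{|P(x)|^2}{|P(x)|^2+D(x)^2}\right|\le\epsilon.\tag{8}$$

**Remark.** The function in (8) has degree $d^2-d=(m-2)(m-3)$. This is asymptotically all of the degree allowed by the proof of Theorem 1.

**Example.** Suppose that $|p_A-p_B|=\Delta>0$ is known, as it is in [1]. Take $d=2$, $D=x-\Delta$, and $P=x+\Delta$. The function in (8) equals 1 at $\Delta$ and 0 at $-\Delta$. Four dimensions therefore bring the proportion of tosses of the better coin arbitrarily close to one.

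The proof begins by storing the factors of $P$ in the eigenvectors of a single matrix. If $U(x)$ is upper triangular with diagonal $E_1(x),\dots,E_d(x)$ and $D(x)\ne0$, let $u_j$ be its eigenvector for $E_j(x)$, normalized by $u_j(j)=1$. Then $u_j(k)=0$ for $k>j$.

**Lemma 1.** There is such a matrix $U(x)$, with entries affine in $x$, for which $\prod_{j=2}^du_j(1)=P/D$.

*Proof:* Factor $P=P_2\cdots P_d$ with $\deg P_j\le j-1$, and put $P_1=D_1=1$. The columns will be chosen in turn so that $u_j(1)=P_j/D_j$.

Suppose that the leading block $U'$ of order $j-1$ has been chosen. Let $c$ be the part of column $j$ above the diagonal. The first $j-1$ coordinates of $u_j$ are $(E_jI-U')^{-1}c$. For constant $c$, Cramer's rule shows that $D_ju_j(1)$ is a polynomial of degree at most $j-2$, depending linearly on $c$.

This linear map is injective. Indeed, let $c_i$ be the last nonzero entry of $c$. Back substitution gives $u_j(k)=0$ for $i<k<j$, and $u_j(i)=c_i/(E_j-E_i)$. The coordinates before $i$ satisfy the equations for $u_i$, with $E_j$ in place of the eigenvalue $E_i$. Hence

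$$\lim_{x\to x_{ij}}(E_j-E_i)\,u_j(1)=c_i\frac{P_i(x_{ij})}{D_i(x_{ij})}\ne0.$$

By counting dimensions, every polynomial of degree at most $j-2$ is obtained.

Finally, adding $\beta(E_j-E_1)$ to $c_1$ adds the constant $\beta$ to $u_j(1)$. Since $\deg D_j=j-1$, every polynomial of degree at most $j-1$ is now available as $D_ju_j(1)$. ∎

*Proof of Theorem 3:*

*1) The automaton.* There are five parameters $\theta,g,\lambda,\tau,\delta\in(0,1)$. They are chosen in this order, each sufficiently small given the preceding ones. On the work space $\mathbb C^d$, define the Hermitian matrix $H(x)$ by

$$H_{jj}=E_j,\qquad H_{ij}=g^{\,j-i}U_{ij}\quad(i<j).$$

Let $\Gamma$ be diagonal with entries $\gamma_k=\theta_kg^{2(k-1)}$, where $\theta_1=1$ and $\theta_k=\theta$ for $k\ge2$.

At a trial in the work space, apply $e^{-\mathrm i\tau H(Z)}$. Then perform the measurement with operators $\sqrt{\tau\lambda\gamma_k}\,|k\rangle\langle k|$, called a *click at $k$*, and $(I-\tau\lambda\Gamma)^{1/2}$, called no click. After a click, the state is replaced as follows.

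| Click at | $1$ | $k$, $\ 2\le k<d$ | $d$ |
|---|---|---|---|
| New level | $A$ | $k+1$ | $B$ |

From $|A\rangle$ the automaton moves to $|2\rangle$ with probability $\delta$ per trial. From $|B\rangle$ it does so with probability $\delta\theta^{d-1}$. The initial state is $|2\rangle$. A *round* is a passage from $|2\rangle$ to a terminal level.

*2) The parameters $\tau$ and $\delta$.* By (7), the averaged no-click operation is $\mathrm{id}+\tau\mathcal A_x+O(\tau^2)$, uniformly on $[-1,1]$, where

$$\mathcal A_x\rho=-\mathrm i[H(x),\rho]-\tfrac\lambda2(\Gamma\rho+\rho\Gamma).$$

Since $\Gamma$ is positive definite, $e^{t\mathcal A_x}$ decays exponentially and $\mathcal A_x$ is invertible. Sum the geometric series of no-click operations. As $\tau\to0$, the probability that the first click after preparing $|j\rangle$ occurs at $k$ tends uniformly to

$$t_{jk}(x)=\gamma_k(V_j)_{kk},\qquad V_j=-\lambda\mathcal A_x^{-1}|j\rangle\langle j|=\lambda\int_0^\infty e^{t\mathcal A_x}|j\rangle\langle j|\,dt.\tag{9}$$

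The integral shows that $t_{jj}>0$. By continuity, $t_{jj}$ is bounded away from zero on $[-1,1]$. Successive clicks at $j,j+1,\dots,d$ end the round, so the Markov chain of prepared levels is absorbing, uniformly in $x$.

Let $b(x)$ be the probability of ending at $B$ in the chain defined by (9). The actual probability tends to $b(x)$ uniformly as $\tau\to0$. For fixed small $\tau$, the mean length of a round is bounded in $x$. The renewal-reward theorem then shows that, as first $\delta\to0$ and then $\tau\to0$, $\alpha$ tends uniformly to

$$a(x)=\frac{1-b(x)}{1-b(x)+\theta^{1-d}b(x)}.\tag{10}$$

*3) The degree of $a$.* Define

$$\mathcal L_x\rho=\mathcal A_x\rho+\lambda\sum_{k=2}^{d-1}\gamma_k\rho_{kk}\,|k+1\rangle\langle k+1|.$$

If $\mathcal L_x\rho=0$, then $\rho=\sum_{k=2}^{d-1}z_kV_{k+1}$ with $z_k=\gamma_k\rho_{kk}$. Thus $z_k=\sum_{j=2}^{d-1}z_jt_{j+1,k}$. Because the chain is absorbing, $z=0$. Hence $\mathcal L_x$ is invertible.

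Let $\nu_j$ be the expected number of preparations of $|j\rangle$ in a round of this chain, and put $X=\sum_{j=2}^d\nu_jV_j$. Then $\nu_2=1$, $\gamma_kX_{kk}=\nu_{k+1}$ for $2\le k<d$, and

$$\mathcal L_xX=-\lambda|2\rangle\langle2|,\qquad b=\gamma_dX_{dd}.$$

Now $\mathcal L_x=\mathcal L_0-\mathrm ix[H',\,\cdot\,]$, where $H'=dH/dx$ is a constant Hermitian matrix. The matrices commuting with $H'$ form a space of dimension at least $d$, so $[H',\,\cdot\,]$ has rank at most $d^2-d$. Every minor of $\mathcal L_x$ is therefore a polynomial of degree at most $d^2-d$. By Cramer's rule, $b$, and hence $a$, is a ratio of polynomials of at most that degree.

*4) The limit at a fixed point.* Fix $x$ with $P(x)D(x)\neq0$. For small $g$, $H(x)$ has simple eigenvalues, with unit eigenvectors $\psi_l$ that can be chosen to tend to $|l\rangle$ as $g\to0$.

First let $\lambda\to0$. The positive semidefinite matrix $V_j$ satisfies

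$$\frac{\mathrm i}\lambda[H,V_j]+\frac12(\Gamma V_j+V_j\Gamma)=|j\rangle\langle j|.\tag{11}$$

Taking traces gives $\operatorname{tr}\Gamma V_j=1$, so $V_j$ stays bounded. Thus $[H,V_j]\to0$, and the off-diagonal entries of $V_j$ in the basis $\psi_l$ tend to zero. The diagonal entries of (11) in this basis now give

$$t_{jk}\to\sum_l|\psi_l(j)|^2\,\frac{\gamma_k|\psi_l(k)|^2}{\sum_i\gamma_i|\psi_l(i)|^2}.\tag{12}$$

Next let $g\to0$. The fractions in (12) lie in $[0,1]$, so only $l=j$ contributes. With $S=\operatorname{diag}(g^{k-1})$ we have $SHS^{-1}=U+O(g^2)$. Hence $S\psi_j$ is proportional to a vector tending to $u_j$. Since $\gamma_k|\psi_j(k)|^2=\theta_k|(S\psi_j)(k)|^2$,

$$t_{jk}\to\frac{\theta_k|u_j(k)|^2}{\sum_i\theta_i|u_j(i)|^2}.\tag{13}$$

The limiting chains in (12) and (13) still have $t_{jj}>0$, so $b$ converges along with the transition probabilities.

Finally let $\theta\to0$. In (13), a click at $k>j$ is impossible, and a click other than at 1 has probability $O(\theta)$. Reaching $B$ takes at least $d-1$ such clicks. The only sequence with exactly $d-1$ is $2,3,\dots,d$. By Lemma 1,

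$$b=\theta^{d-1}\prod_{j=2}^d|u_j(1)|^{-2}+O(\theta^d)=\theta^{d-1}\frac{D^2}{|P|^2}+O(\theta^d).$$

Substitution in (10) shows that the iterated limit of $a(x)$ is $|P|^2/(|P|^2+D^2)$.

*5) Uniformity.* Step 4 gives no control near the crossings. The degree bound supplies it. Regard $|P|^2$ as a real polynomial, and let $Q=|P|^2+D^2$. Then $Q$ has degree exactly $d^2-d$, has no real zero, and is coprime to $|P|^2$.

Choose $2(d^2-d)+1$ points of $[-1,1]$ at which $PD\ne0$. By step 4 there is a sequence of triples $(\theta,g,\lambda)$ whose functions $a_r$ tend to $|P|^2/Q$ at all these points. Write $a_r=F_r/G_r$ as in step 3, with joint coefficient vector of length one. Pass to a subsequence on which $(F_r,G_r)\to(F,G)$.

The polynomial $FQ-G|P|^2$ has degree at most $2(d^2-d)$ and vanishes at the chosen points, so it vanishes identically. Coprimality forces $(F,G)=\kappa(|P|^2,Q)$ for a constant $\kappa\ne0$. The limiting denominator has no real zero, and therefore $a_r\to|P|^2/Q$ uniformly on $[-1,1]$. Together with step 2, this proves (8). ∎

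## V. Composite Hypotheses

When the biases are unknown, the function in (8) should be near 1 for all positive $x$ and near 0 for all negative $x$. The $\binom d2$ zeros of $D$ cannot be placed freely, since $d$ lines have only $2d$ parameters. The next lemma shows that this restriction does not affect the leading exponent.

**Lemma 2.** For all large $d$ there is an arrangement with every $x_{ij}>0$ such that

$$W(x)=\prod_{i<j}\frac{x-x_{ij}}{x+x_{ij}}$$

satisfies

$$\max_{0\le x\le1}xW(x)^2\le\exp\{-\pi d+O(\sqrt d\,\ln d)\}.$$

*Proof:* Put

$$q=\lceil\sqrt d\,\rceil,\qquad\eta=\pi/q,\qquad\Lambda=\eta\big((q-1)d-q^2\big)=\pi d-O(\sqrt d),$$

and take

$$E_j(x)=-e^{-\eta j}x-e^{(\pi-\eta)j-\Lambda}.$$

All crossings are positive. Coincident crossings may be allowed for the moment. An arbitrarily small change of the intercepts separates them, and $W$ changes uniformly little on $[0,1]$.

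For $i<j$, write $k=j-i$ and $s_{ij}=\Lambda+\ln x_{ij}$. Direct calculation gives

$$s_{ij}=\eta(qj-k)+\ln\frac{1-e^{-(\pi-\eta)k}}{1-e^{-\eta k}}.$$

If $k\ge q\ln q$, then $e^{-\eta k}\le q^{-\pi}$, and the last term lies in $[0,\eta)$.

Let $I_n=[\eta n,\eta(n+1))$ for an integer $n\le(q-1)d$. Each integer $j$ with

$$n/q+\ln q\le j<n/(q-1)$$

gives $k=qj-n$ with $q\ln q\le k<j\le d$, and hence a point $s_{ij}\in I_n$. Thus $I_n$ contains at least $n/q^2-\ln q-1$ points, counted with multiplicity. For negative $n$ this bound is trivial.

Let $h(t)=\ln\coth(|t|/2)$. This function decreases with $|t|$. The expansion $h(t)=2\sum_{r\text{ odd}}e^{-r|t|}/r$ gives $\int_0^\infty h=\pi^2/4$. Since $h$ has a logarithmic singularity at zero and an exponential tail, comparison with the integral yields

$$\sum_{l=1}^{q^2}h(\eta(l+1))=\frac{\pi q}4+O(\ln q).\tag{14}$$

Now take $e^{-\Lambda}\le x\le1$, and put $s=\Lambda+\ln x$ and $n=\lfloor s/\eta\rfloor$. For $1\le l\le q^2$, the intervals $I_{n-l}$ and $I_{n+l}$ together contain at least $2(n/q^2-\ln q-1)$ points. Each is within $\eta(l+1)$ of $s$. By (14) and $0\le n\le q^3$,

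$$-\ln|W(x)|=\sum_{i<j}h(s-s_{ij})\ge\frac{\pi n}{2q}-O(q\ln q)=\frac s2-O(q\ln q).$$

Hence $xW(x)^2\le e^{-\Lambda+O(q\ln q)}$. For $0\le x<e^{-\Lambda}$, the same bound follows from $|W|\le1$. ∎

**Theorem 4.** As $m\to\infty$,

$$(8+o(1))e^{-\pi m}\le R^*(m)\le\exp\{-\pi m+O(\sqrt m\,\ln m)\}.$$

*Proof:* The lower bound is Theorem 1. For the upper bound, take $d=m-2$ in Lemma 2 and put $P(x)=D(-x)$. The zeros of $P$ are negative, so Theorem 3 applies. The function in (8) is $a^*=1/(1+W^2)$, and it satisfies $a^*(-x)=1-a^*(x)$. By (5),

$$R\le|x|\big(1-a^*(|x|)\big)+\epsilon\le|x|\,W(|x|)^2+\epsilon$$

for all biases. Apply Lemma 2 and let $\epsilon\to0$. ∎

## VI. Generalization to a Finite Number of Trials

The limits in Section IV give no useful bound on the time needed to learn. A second construction will control the time, at the expense of a constant factor in dimension. Its basic component tests $n$ binary scales of $x$ at once, with error $O(2^{-n})$, in only $O(n)$ dimensions. All implied constants in Lemma 3 and Theorem 5 are absolute.

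**Lemma 3.** For every integer $n\ge1$ and every $\xi\in(0,1]$, there is a time-invariant test of dimension $O(n)$ that reads the $Z$'s until it accepts or rejects, with the following properties.

a) For every $x$, its expected duration is at most $2^{20n}/\xi^2$.

b) If $x\le0$, it accepts with probability $O(2^{-n})$.

c) If $\xi\le x\le2^n\xi$, it rejects with probability $O(2^{-n})$.

*Proof:* The memory is the direct sum of a sensor and a counter.

*1) The sensor.* Put $x_s=x/(2^s\xi)$, and define on $\mathbb C^{2(n+1)}$

$$M(x)=\bigoplus_{s=0}^n\begin{pmatrix}x_s&1\\1&-x_s\end{pmatrix},\qquad v=\bigoplus_{s=0}^n\begin{pmatrix}1\\0\end{pmatrix}.$$

Then $\|M^{-1}\|\le1$, and

$$f=v^*M^{-1}v=\sum_{s=0}^n\frac{x_s}{1+x_s^2}.$$

The number $f$ has the sign of $x$. Bounding each term by $\min\{|x_s|,1/|x_s|\}$ gives $|f|\le4$. In case c), some $x_s$ lies in $[1,2]$, so $f\ge2/5$.

*2) The counter.* The counter has basis $|k,0\rangle,|k,1\rangle$ for $0<k<8n$. Let $K$ multiply both vectors at position $k$ by $k$, and let $w=\sum_k|k,0\rangle$. With $\omega=4^n$, define

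$$H(x)=\begin{pmatrix}\omega K&\omega^2wv^*\\ \omega^2vw^*&-\omega^4M(x)\end{pmatrix}.$$

This matrix is affine in $x$ and has norm $O(\omega^4/\xi)$ on $[-1,1]$.

The vector $|k,1\rangle$ is an eigenvector with eigenvalue $\omega k$. To treat $|k,0\rangle$, put

$$\varphi=|k,0\rangle+\frac f\omega\sum_{j\ne k}\frac{|j,0\rangle}{k-j},\qquad\beta=w^*\varphi=1+O(n/\omega),\qquad\Psi=\begin{pmatrix}\varphi\\ \omega^{-2}\beta M^{-1}v\end{pmatrix}.$$

Since $\omega(K-k)\varphi=-f(w-|k,0\rangle)$,

$$(H-\omega k-f)\Psi=\begin{pmatrix}f(\beta-1)w-f(\varphi-|k,0\rangle)\\-(\omega k+f)\,\omega^{-2}\beta M^{-1}v\end{pmatrix}.$$

Both this vector and $\Psi-|k,0\rangle$ have norm $O(n^2/\omega)$. For Hermitian $H$ and real $\mu$,

$$\|e^{-\mathrm itH}\Psi-e^{-\mathrm it\mu}\Psi\|\le t\|(H-\mu)\Psi\|.$$

Consequently the state $\sigma_k=(|k,0\rangle+|k,1\rangle)/\sqrt2$ evolves according to

$$e^{-\mathrm itH}\sigma_k=e^{-\mathrm it\omega k}\,\frac{e^{-\mathrm itf}|k,0\rangle+|k,1\rangle}{\sqrt2}+O\big((1+t)n^2/\omega\big).\tag{15}$$

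Thus every counter position reads $f$ from the same sensor, and the position is preserved.

*3) One step.* Let $\tau=\xi^2\omega^{-9}$. A step at position $k$ begins in $\sigma_k$. At each trial apply $e^{-\mathrm i\tau H(Z)}$. Then, with probability $\tau$, end the step by measuring in the basis formed by the sensor levels and the vectors $(|j,0\rangle\pm\mathrm i|j,1\rangle)/\sqrt2$. Denote the latter outcomes by $(j,\pm)$.

After the measurement, reject if a sensor level is found. Independently, reject with probability $1/\omega$. Otherwise, on $(j,+)$ move to $j+1$ with probability $9/10$ and to $j-1$ with probability $1/10$. On $(j,-)$ move to $j-1$. The test starts at $4n$, accepts at $8n$, and rejects at 0.

The expected number of steps is at most $\omega$, and each has mean duration $1/\tau$. This proves a).

Let $t$ be $\tau$ times the duration of a step. It is independent of the $Z$'s, has mean one, and satisfies

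$$Ee^{\mathrm ift}=\frac{\tau}{e^{-\mathrm if\tau}-1+\tau}=\frac1{1-\mathrm if}+O(\tau).$$

By (7), replacing $H(Z)$ with $H(x)$ causes an error $O(\tau/\omega)$ in trace norm per trial. Channels contract trace distance, so the error for the step is $O(t/\omega)$. The main term of (15) gives the outcomes $(k,\pm)$ probabilities $(1\pm\sin ft)/2$.

On averaging over $t$, a step is therefore within $O(n^2/\omega)$, in total variation, of a nearest-neighbor step with upward probability

$$u=\frac9{20}\left(1+\frac f{1+f^2}\right).$$

*4) The error.* In case b), $u\le0.45$. In case c), $f/(1+f^2)\ge4/17$, so $u\ge0.55$. In either case the ideal random walk reaches the wrong end with probability at most $(9/11)^{4n}<2^{-n}$. By Wald's identity, it takes at most $40n$ steps on average.

Couple the test with this walk until they first disagree. The probability of a disagreement is $O(n^3/\omega)=O(2^{-n})$. This proves b) and c). ∎

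**Theorem 5.** For every integer $J\ge1$ there is an automaton of dimension $O(J)$ such that, for all $N$ and all biases,

$$L_N=O(2^J+N2^{-J}).\tag{16}$$

Consequently the upper bound in (4) holds.

*Proof:* Define

$$s_0=0,\qquad n_k=1+\lfloor s_{k-1}/21\rfloor,\qquad s_k=s_{k-1}+n_k,$$

and let $r$ be the first index with $s_r\ge J$. Then $s_r\le2J$, and

$$s_k\le22n_k,\qquad20n_k-2s_{k-1}\le21-s_k.\tag{17}$$

Stage $k$ uses Lemma 3 with $n=n_k$ and $\xi=2^{s_{k-1}-J}$. Its *range* is $[2^{s_{k-1}-J},2^{s_k-J}]$. The ranges cover $[2^{-J},1]$.

A *cycle* runs the stages in the order $r,r-1,\dots,1$ until a coin is selected. In each stage, run the test 43 times, and select $A$ if at least 22 runs accept. Otherwise do the same with $-Z$ in place of $Z$, and select $B$ if at least 22 runs accept. If no stage selects a coin, take $A$. The selected coin is then tossed in its terminal level, and a new cycle begins with probability $4^{-J}$ per trial.

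Each stage needs a bounded number of copies of its test space, to record the progress of the votes. The direct sum of all these spaces and the two terminal levels has dimension $O(\sum_kn_k)=O(J)$.

By Lemma 3 and (17), stage $k$ has expected duration $O(4^J2^{-s_k})$. It selects the worse coin with probability $O(2^{-22n_k})=O(2^{-s_k})$. If its range contains $|x|$, it selects the better coin with probability $1-O(2^{-s_k})$.

If $|x|<2^{-J}$, then (16) is immediate. Otherwise let $|x|$ lie in the range of stage $k$. The $s_j$ are strictly increasing integers, so $\sum_{j\ge k}2^{-s_j}\le2\cdot2^{-s_k}$. Thus stages $r,\dots,k$ take expected time $O(4^J2^{-s_k})$, and they fail to select the better coin with probability $O(2^{-s_k})$. Given such a failure, the rest of the cycle has expected duration $O(4^J)$.

The worse coin is therefore tossed $O(4^J2^{-s_k})$ times per cycle on average. Since $|x|\le2^{s_k-J}$, the expected loss per cycle is $O(2^J)$.

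The expected number of cycles begun in $N$ trials is at most $1+N4^{-J}$. Whether a cycle is begun by then depends only on earlier cycles. Multiplying the two bounds proves (16).

Finally, let the dimension be at most $C_0J$. Given $m$ and $N$, take

$$J=\min\{\lfloor m/C_0\rfloor,\lceil\log_4N\rceil\}.$$

If $J=0$, use the trivial bound $L_N\le N$ in place of (16). In all cases $2^J\le2\sqrt N$ and $N2^{-J}\le\sqrt N+2N2^{-m/C_0}$, which gives (4). ∎

**Remark.** Both (3) and (4) hold for two experiments with arbitrary unknown payoff distributions on $[0,1]$. The automaton converts a payoff $y$ into a head with probability $y$, and coins are a special case for the lower bounds.

## VII. Conclusions

The main features of the solution are the following.

1) A worst-case long-run loss of $\epsilon$ requires, and can be achieved with, dimension $(1/\pi+o(1))\ln(1/\epsilon)$. A classical automaton requires at least $1/(8\epsilon)$ states.

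2) The only obstruction to the leading exponent is the degree of a rational function. Neither the positivity of quantum operations nor the measurement needed to choose a coin reduces it.

3) The advantage does not depend on unlimited waiting. For a known horizon $N$, $\log_2\log_2N+O(1)$ qubits are necessary and sufficient for loss $O(\sqrt N)$. A classical time-invariant automaton needs at least $\frac12\log_2N-O(1)$ bits.

4) The results assume noiseless memory. They make no claim for a fixed positive rate of noise per trial.

5) The constant $\pi$ is shown to be attainable only in the long-run problem. The best exponent constant in (4) remains open. So does the question of whether one automaton of each dimension can satisfy the upper bound in (4) for all horizons at once.
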